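\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\prob}{\mathbb{P}}
\newcommand{\mean}{\mathbb{E}}
\newcommand{\ud}{\mathop{}\!\mathrm{d}}
\newcommand{\epsi}{\varepsilon}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\hist}{\mathcal{H}}
\newcommand{\des}{\mathcal{X}}

\title{The error tolerance of Gaussian process emulated MCMC:\\ a logarithmic threshold for Brownian log-likelihoods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian process emulated Metropolis-Hastings (GP-MH) collects noisy log-likelihood evaluations until the probability of a wrong accept/reject decision is at most $\epsi$. We study how small $\epsi$ must be for the output to approximate the posterior. The log-likelihood is $S$ times a draw from a correctly specified Gaussian process on a cube, $S\to\infty$, and the proposal is symmetric and non-adaptive, with density bounded below. For a one-dimensional Brownian log-likelihood and a bounded proposal density, the threshold is $\epsi=(\log S)^{-1+o(1)}$. Above it, and so for every fixed tolerance below $1/2$, the total variation error tends to one for all run lengths up to $\exp(S^{1/7})$. No post-processing of the evaluations repairs this, although the exact sampler mixes in polynomial time. Below it, down to $\epsi=1/S$, the error tends to zero after polynomially many iterations. The same tolerances suffice for Mat\'ern priors of smoothness less than two in any fixed dimension. For a fixed twice continuously differentiable prior with linear basis functions, $\epsi$ may tend to zero arbitrarily slowly.
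\end{abstract}

\section{Introduction}

When each evaluation of a log-likelihood is expensive and noisy, as in synthetic likelihood inference \citep{Wood2010}, a Metropolis-Hastings (MH) sampler cannot afford one at every iteration. The GP-MH algorithm of \citet{JC}, which builds on \citet{Meeds2014}, lets a Gaussian process (GP) model of the log-likelihood make the accept/reject decisions. It asks for new evaluations only while the probability of a wrong decision exceeds a tolerance $\epsi$.

The tolerance controls single decisions, but the user cares about the posterior. \citet{JC} obtain reasonable approximations with tolerances as large as $0.3$, and they leave open how the tolerance determines the accuracy. \citet[Section~3.4]{Li2026} points out the same gap. Perturbation theory for Markov chains suggests a much more pessimistic rule than the experiments do, namely that $\epsi$ should be small compared with the reciprocal of the mixing time.

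In this paper we answer the question for concentrated posteriors. The log-likelihood is $S$ times a draw from a GP on a cube, the algorithm knows its law, and $S\to\infty$. The proposal is symmetric and non-adaptive, and its density is bounded below. The exact sampler then mixes in time polynomial in $S$, so that neither misspecification nor the proposal can be blamed for a failure.

Our main result is a lower bound. Take a Brownian log-likelihood on an interval whose ends are evaluated initially, and a bounded proposal density. If $\epsi\ge(\log S)^{-1+\eta}$ for some $\eta>0$, and $\epsi$ stays away from $1/2$, then GP-MH misses the posterior with probability tending to one, even after $\exp(S^{1/7})$ iterations. We match this with an upper bound: any tolerance between $1/S$ and $(\log S)^{-1-\eta}$ gives vanishing error in polynomial time. The upper bound also holds for Mat\'ern priors of smoothness $\nu<2$ in every fixed dimension. For a fixed smooth prior with linear basis functions, the logarithm is not needed.

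Section~\ref{sec:back} recalls the algorithm and related work. Section~\ref{sec:main} states and explains the two bounds, and Section~\ref{sec:disc} discusses their scope. The proofs are in the Appendix.

\section{Background}\label{sec:back}

The parameter space is $\Theta=[0,1]^p$ with the uniform prior. For a continuous function $h$ on $\Theta$, we write $\pi_h$ for the distribution with density proportional to $e^h$. The log-likelihood is $f$, so the posterior is $\pi_f$. An evaluation at $\theta$ returns $f(\theta)$ plus independent $\mathcal N(0,\sigma_n^2)$ noise, with $\sigma_n>0$ fixed. We call the evaluated locations \emph{design points}.

\subsection{Gaussian process emulated Metropolis-Hastings}

Let $m$ be the GP posterior mean of $f$ given the evaluations so far, and let $\sigma^2(\theta,\theta')$ be the posterior variance of $f(\theta')-f(\theta)$. We use a symmetric proposal density $q$. An iteration of GP-MH from the current point $\theta$ draws $\theta'\sim q(\cdot\,|\,\theta)$ and rejects it at once if $\theta'\notin\Theta$. Otherwise it computes the \emph{unconditional error}
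\begin{equation}\label{eq:E}
E=\int_0^1\Phi\Big(-\frac{|\mu-\log u|}{\sigma}\Big)\ud u,\qquad \mu=m(\theta')-m(\theta),\quad\sigma=\sigma(\theta,\theta'),
\end{equation}
where $\Phi$ is the standard Gaussian distribution function. While $E>\epsi$, it makes one evaluation and updates the GP. It then accepts $\theta'$ if $\mu\ge\log u$, for an independent uniform variable $u$ on $[0,1]$. The state after iteration $i$ is $\theta^{(i)}$.

We call $\theta$ and $\theta'$ the \emph{endpoints} of the iteration. \citet{JC} consider three design strategies. \emph{EPoE} evaluates where $\sigma^2(\theta,\theta')$ is reduced most; we take this optimisation over all of $\Theta$. \emph{EPoEr} restricts it to the two endpoints, and \emph{naive} picks an endpoint by tossing a fair coin.

\subsection{Other related literature}

Perturbation bounds for approximate MH samplers \citep{Mitrophanov2005,Korattikara2014,Alquier2016} multiply a one-step error by a mixing time. In our Brownian example they would ask for an error polynomially small in $S$. They also concern a fixed approximate kernel, whereas GP-MH changes its kernel. The local approximation samplers of \citet{Conrad2016} and \citet{Davis2022} converge for a fixed target because they keep refining the surrogate. \citet{Stuart2018} bound the posterior error in terms of the emulator error, and \citet{Li2026} gives total variation rates for a sequential design aimed at the whole posterior. See \citet{Roberts2026} for a survey. To our knowledge, no earlier work determines which tolerances make the test (\ref{eq:E}) reliable.

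Brownian log-likelihoods occur as limits in non-regular estimation problems \citep{IH1981}, and \citet{Vogrinc2021} use rough random targets to study the scaling of exact MH. Our proofs borrow two ideas from the optimisation of Brownian paths. One is that the maximum can hide between design points at many scales, as in the lower bound of \citet{Calvin2007}. The other is to count near-optimal cells \citep{Munos2011}. \citet{Grill2018} bound such a count for Brownian motion by splitting the path at its maximum, and Lemma~\ref{lem:geom}(ii) is a Mat\'ern analogue with a different proof. These works count the evaluations of an optimiser that chooses its locations freely. GP-MH is driven by random proposals, moves downhill and accepts points it has never evaluated, and its output has to be correct in distribution.

\section{Tolerance and posterior accuracy}\label{sec:main}

\subsection{Concentrated posteriors}

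The following assumptions hold throughout. The log-likelihood is $f=Sg$, where $g$ is a centred GP and $S\to\infty$. GP-MH uses the true law of $f$ as its prior and knows $\sigma_n$. The initial point and a finite initial design are fixed. The proposal may depend on $S$ but not on the iteration, and
\[
q(\theta'\,|\,\theta)=q(\theta\,|\,\theta')\ge q_-\qquad\text{for all }\theta,\theta'\in\Theta,
\]
with a constant $q_->0$. A Gaussian random walk with fixed covariance is an example. The tolerance may depend on $S$. We measure the error of a run of length $n$ by
\[
\err_S(n)=\mean\,\TV\Big(\frac1n\sum_{i=1}^n\prob(\theta^{(i)}\in\cdot\,|\,f),\ \pi_f\Big)\in[0,1].
\]
For every prior below, the exact MH sampler has error tending to zero once $n$ exceeds a fixed power of $S$; see the remark after Lemma~\ref{lem:reduce}.

\subsection{A lower bound}\label{sec:lower}

Let $W$ be a Brownian motion on $[-1,2]$ with $W(-1)=0$, and let $\theta^*$ be its maximiser on $\Theta=[0,1]$. Put
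\begin{equation}\label{eq:g}
g(\theta)=\int W(\theta+x)\,\varphi_S(\mathrm d x),
\end{equation}
where $\varphi_S$ is any probability measure on $[-1/S,1/S]$. A point mass at zero gives $g=W$. A smooth density gives infinitely differentiable log-likelihoods.

\begin{theorem}\label{thm:lower}
Let $g$ be as in (\ref{eq:g}). Suppose that $q$ is also bounded above by a constant, that the initial design contains $0$ and $1$, and that
\[
(\log S)^{-1+\eta}\le\epsi\le\epsi_0
\]
for constants $\eta\in(0,1)$ and $\epsi_0<1/2$. Let the strategy be EPoEr or naive; if $g=W$, it may also be EPoE. Put $B_S=[\theta^*-S^{-1/2},\theta^*+S^{-1/2}]$. Then
\[
\mean\,\pi_f(B_S)\to1\qquad\text{and}\qquad\prob(\tilde\theta\in B_S)\to0,
\]
uniformly over all random points $\tilde\theta$ computed from the first $\lfloor\exp(S^{1/7})\rfloor$ iterations and independent randomness. In particular, $\err_S(n)\to1$ uniformly over $n\le\exp(S^{1/7})$.
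\end{theorem}

The point $\tilde\theta$ can be drawn from any posterior estimate built on the collected evaluations. The theorem therefore also covers the two-stage method MH-BLFI of \citet{JC}, with either their median or their mode estimator, when its first stage has at most this many iterations.

The proof is in Appendix~\ref{app:lower}. A heuristic calculation explains the threshold. Let $z=\Phi^{-1}(1-\epsi)$. When $\sigma$ is large, the test (\ref{eq:E}) is passed roughly when $|\mu|\ge z\sigma$. Consider two neighbouring design points at distance $\ell$, where $W$ lies a depth $H$ below its value at the current point. Between them $W$ has posterior standard deviation at most about $\sqrt\ell/2$. All proposals in the gap are thus rejected without evaluation if $2H/\sqrt\ell>z$. However, $W$ exceeds the current level somewhere in the gap with probability $\exp(-2H^2/\ell)$. For a borderline gap this is $e^{-z^2/2}=\epsi^{1+o(1)}$. The sampler runs this risk at each of about $\log S$ spatial scales on its way to the mode. The proof has to show that it cannot skip these scales, and that it does not recover from a mistake by later moving downhill.

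\subsection{Matching upper bounds}\label{sec:upper}

We call $g$ \emph{rough} if it is a Mat\'ern process with smoothness $\nu\in(0,2)$, or if $p=1$ and $g=W$, in which case we set $\nu=1/2$. We call $g$ \emph{smooth} if its paths are in $C^2(\Theta)$ and its reproducing kernel Hilbert space (RKHS) contains the linear functions. Mat\'ern processes with $\nu>2$ are smooth. So is the squared exponential model with polynomial basis functions used by \citet{JC}.

\begin{theorem}\label{thm:upper}
Fix $p$ and the law of $g$. Let the strategy be EPoE, EPoEr or naive, and let $\epsi\ge1/S$. Suppose that either
\begin{itemize}
\item[(a)] $g$ is rough and $\epsi\le(\log S)^{-1-\eta}$ for a constant $\eta>0$, or
\item[(b)] $g$ is smooth and $\epsi\to0$.
\end{itemize}
Then there is a constant $A$ such that $\err_S(n)\to0$ uniformly over $n\ge S^A$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. It uses the fact that a long stretch without evaluations is informative. It shows that the uncertainty at every point is small compared with the depth of that point below the maximum of $m$.

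For $g=W$ the two theorems together give the threshold $\epsi=(\log S)^{-1+o(1)}$, so the exponent in (a) cannot be improved for the rough class. The smoothed versions of (\ref{eq:g}) show that (b) needs the law of $g$ to be fixed. Smoothness of each individual log-likelihood is not enough.

\section{Summary and discussion}\label{sec:disc}

No fixed tolerance makes GP-MH reliable for all concentrated posteriors, even in one dimension, under a correct GP model and with a proposal that serves the exact sampler well. For the rough priors considered here the remedy is mild: the tolerance need only be slightly smaller than the reciprocal of the logarithm of the signal strength. For a fixed smooth prior it need not keep pace with the signal strength at all. This is consistent with the success of large tolerances in the experiments of \citet{JC}.

The results are asymptotic and do not recommend a numerical value of $\epsi$. They do not cover estimated hyperparameters, adaptive proposals or the conditional version of the test. The lower bound is proved only for the priors (\ref{eq:g}). We have not determined whether the logarithm is necessary for every rough prior, or what happens inside the window $\epsi=(\log S)^{-1+o(1)}$.

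\appendix
\numberwithin{equation}{section}

\section{Preliminaries}

The positive constants $c,C$ do not depend on $S$ and may change between occurrences, and $S$ is always large. The \emph{history} $\hist$ consists of everything the algorithm has generated or observed up to a given stage. Locations are chosen from the history, so the law of $f$ given $\hist$ is the GP posterior for a fixed design. Hence, for any continuous seminorm on the path space,
\begin{equation}\label{eq:jensen}
\mean\|m\|\le\mean\|f\|,\qquad\mean(\|f-m\|\,|\,\hist)\le\mean\|f\|.
\end{equation}
Both follow from Jensen's inequality. For the second, note that $f-m$ and $m$ are independent and centred when the design is fixed.

We use Dudley's entropy bound and the following standard facts about a centred Gaussian element $X$ of a separable Banach space \citep{Bogachev1998}.
\begin{itemize}
\item[(G1)] For a continuous seminorm, $\mean\|X\|<\infty$ and $\prob(\|X\|>x)\le2\exp(-cx^2/(\mean\|X\|)^2)$.
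\item[(G2)] Let $h_1,\dots,h_k$ lie in the RKHS. If $c$ is small in terms of $k$ and their norms, then $X$ has the law of $X'+c\sum_i\xi_ih_i$, where the $\xi_i$ are independent standard Gaussians, independent of $X'$.
\item[(G3)] If $K$ is a symmetric set and $h$ has RKHS norm $|h|$, then $\prob(X-h\in K)\ge e^{-|h|^2/2}\,\prob(X\in K)$.
\end{itemize}
All our priors satisfy $\mean g(x)^2\le C$ and $\mean(g(x)-g(y))^2\le C|x-y|^c$.

\begin{lemma}\label{lem:count}
If $\epsi\ge1/S$, the expected number of evaluations in an infinite run is at most $S^C$.
\end{lemma}

\begin{proof}
We have $E\le\int_{\mathbb R}\Phi(-|x|/\sigma)\ud x\le\sigma$, so an evaluation requires $\sigma>1/S$. The posterior covariance of $f(\theta')-f(\theta)$ with $f$ at one of the endpoints is at least $\sigma^2/2$ in absolute value. Evaluating there reduces $\sigma^2$ by at least $\sigma^4/(CS^2)\ge cS^{-6}$. Each strategy achieves this reduction with conditional probability at least $1/2$.

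Take a grid of $S^C$ points such that every $\theta$ has a grid point $x$ with $\mean(f(\theta)-f(x))^2\le S^{-16}$. Rounding the endpoints to the grid changes $\sigma^2$ by $O(S^{-7})$. The sum of $\sigma^2(x,x')$ over all grid pairs is initially at most $S^C$ and never increases. At each evaluation it falls by $cS^{-6}$ with conditional probability at least $1/2$.
\end{proof}

\section{Proof of the lower bound of Section~\ref{sec:lower}}\label{app:lower}

Put $n=\lfloor\exp(S^{1/7})\rfloor$, $\tau=S^{-1/4}$ and $J=\lfloor(\log_2S)/10\rfloor$. Let $z=\Phi^{-1}(1-\epsi)$ and $z_0=\Phi^{-1}(1-\epsi_0)$. Then
\begin{equation}\label{eq:z}
z\ge z_0>0,\qquad e^{-z^2/2}\ge\epsi\ge(\log S)^{-1+\eta}.
\end{equation}
Let $\des_i$ be the set of design points after iteration $i$. The main step is to show that
\begin{equation}\label{eq:goal}
P_S:=\prob\big(\dist(\theta^*,\des_n)<2^{-J}\big)\to0.
\end{equation}
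We define certain evaluations, called opportunities, and bound their expected number from below by about $P_S\log S$ and from above by $o(\log S)$.

\subsection{Reduction to linear interpolation}

Let $I$ be the piecewise linear interpolant of $W$ at the current design points. Write $\Gamma=|I(\theta')-I(\theta)|$ and $\bar\sigma=\sigma(\theta,\theta')/S$. For $y$ between neighbouring design points $x<x'$, put $b(y)^2=(y-x)(x'-y)/(x'-x)$.

\begin{lemma}\label{lem:rules}
Properties (R1) and (R2) below always hold. There is an event $G$ with $\prob(G^c)\le1/S$ on which (R3) and (R4) hold during the first $2n$ iterations.
\begin{itemize}
\item[(R1)] A new design point is an endpoint of the current iteration.
\item[(R2)] $\sqrt{\Delta/2}-\tau\le\bar\sigma\le b(\theta)+b(\theta')+\tau$. Here $\Delta$ is the distance from either endpoint to the set formed by the other endpoint and the design points.
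\item[(R3)] An evaluation is made only if $\Gamma\le z\bar\sigma+3\tau$. The decision is made only when $\Gamma\ge z\bar\sigma-3\tau$.
\item[(R4)] At the decision, $I$ at the retained endpoint is at least $I$ at the other endpoint minus $3\tau$.
\end{itemize}
\end{lemma}

\begin{proof}
(R1) needs proof only for EPoE with $g=W$. The variance reduction from evaluating at $x$ is $L(x)^2/V(x)$. Here $L(x)$ is the posterior covariance of $f(x)$ with $f(\theta')-f(\theta)$, and $V(x)$ is the posterior variance of $f(x)$ plus $\sigma_n^2$. The design points and endpoints cut $\Theta$ into intervals on which $L$ is affine and $V$ is strictly concave. If $v>0$ is the maximal reduction, then $L^2-vV$ is non-positive and strictly convex on each interval. It therefore has no interior zero.

For (R2), note that $g(y)-W(y)$ has standard deviation at most $S^{-1/2}$. The upper bound follows by predicting $f$ at each endpoint by linear interpolation of two neighbouring observations. For the lower bound, condition on $W$ outside the interval of radius $\Delta-1/S$ around the endpoint. This leaves a bridge with variance $(\Delta-1/S)/2$ at the centre. The bound is trivial if $\Delta\le1/S$.

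Let $G$ be the event that $\|m/S-I\|_\infty\le\tau$ at all times and that $|\log u|\le S\tau$ in the first $2n$ iterations. The second condition fails with probability at most $2n\exp(-S^{3/4})$. For the first, write
\[
m/S-I=\mean(g-W\,|\,\hist)+\mean(W-I\,|\,\hist)+\big(\mean(I\,|\,\hist)-I\big).
\]
Let $\Omega$ be the modulus of continuity of $W$ at distance $1/S$. Then $|g-W|\le\Omega$, and $|W-I|\le3\Omega$ within distance $1/S$ of a design point. On each remaining interval, $W$ is a bridge given $\hist$ and the rest of the path, so the corresponding conditional mean of $W-I$ is affine. The first two terms are therefore bounded in total by $4\mean(\Omega\,|\,\hist)$. By Doob's inequality, this ever exceeds $\tau/2$ with probability at most $(8/\tau)^8\mean\Omega^8=o(1/S)$. The third term is largest at a design point, where it is conditionally centred Gaussian with standard deviation $O(S^{-1/2})$. By Lemma~\ref{lem:count} there are at most $S^C$ evaluations, except with probability $S^{-2}$. A union bound gives $\prob(G^c)\le1/S$.

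(R4) is now immediate. For (R3), recall that $\sigma\le S$, and that $|\log u|\le S\tau/2$ outside a set of $u$ of measure $e^{-S\tau/2}$. If $|\mu|\ge z\sigma+S\tau$, then by (\ref{eq:z})
\[
E\le\Phi(-z-\tau/2)+e^{-S\tau/2}<\epsi.
\]
Likewise, if $|\mu|\le z\sigma-S\tau$, then $E\ge\Phi(-z+\tau/2)-e^{-S\tau/2}>\epsi$. On $G$, the quantities $|\mu|/S$ and $\Gamma$ differ by at most $2\tau$.
\end{proof}

Below we rescale lengths by a factor $r\ge cS^{-1/10}$ and values of $W$ by $\sqrt r$. The four rules then remain valid with $\tau$ replaced by $\tau'=\tau/\sqrt r\le CS^{-1/5}$.

\subsection{A successful run has many opportunities}

Let $1\le j\le J$ and $\rho=2^{-j}/12$. An evaluation at $x$ during the first $2n$ iterations is an \emph{opportunity at level $j$} if the following hold.
\begin{itemize}
\item[(O1)] The point $x$ is at distance at least $2\rho$ from all earlier design points and from the other endpoint.
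\item[(O2)] On $\Theta\setminus(x-\rho,x+\rho)$ we have $W(y)\ge\lambda-|y-x|/\sqrt\rho$, where $\lambda$ is the maximum of $W$ on this set.
\end{itemize}
Let $O$ be the number of opportunities, summed over the levels. By (O1), $O\le CS^{1/10}$.

We need the path of $W$ near its maximum. Given $\theta^*$, the two paths $s\mapsto W(\theta^*)-W(\theta^*\pm s)$ in $\Theta$ are independent Brownian meanders \citep{Denisov1984}. The law of a meander is absolutely continuous with respect to that of a three-dimensional Bessel process on the same interval \citep{Imhof1984}. Almost sure properties of a pair of independent Bessel processes therefore carry over.

\begin{lemma}\label{lem:many}
$\mean O\ge cJ\,(P_S-o(1))$.
\end{lemma}

\begin{proof}
Let $\gamma=z_0/200$. At level $j$, put $r=2^{-j}$, use the coordinate $y$ for the point $\theta^*+ry\in\Theta$, and define
\[
D(y)=\big(W(\theta^*)-W(\theta^*+ry)\big)/\sqrt r.
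\]
Call the level \emph{flat} if $U=(-1,1)$ contains no initial design point and
\begin{equation}\label{eq:flat}
D(y)\le\gamma(1+|y|)\ \text{ for all }y,\qquad D(y)\ge\tfrac\gamma2\min(|y|,200)\ \text{ for }|y|\ge1.
\end{equation}

The norm of a three-dimensional Brownian motion satisfies (\ref{eq:flat}) on $[0,\infty)$ with positive probability. To see this, let the motion stay within $\gamma/2$ of $(\gamma y,0,0)$ up to a time $T$. Its later displacement in time $s$ is at most $\gamma(1/2+s)$ for all $s$ with a positive probability that does not depend on $T$. The probability of a later return to the ball of radius $100\gamma$ tends to zero as $T\to\infty$. Brownian scaling is ergodic, so there is a constant $c>0$ such that, almost surely, at least $cJ$ of the first $J$ levels are flat for all large $J$.

Condition on $W$ and fix a flat level. Let $T_j$ be the first iteration that puts a design point in $U$. Let $\bar D\ge0$ be the linear interpolant of $D$ at the design points. Interpolants of $|y|$ are $1$-Lipschitz, so once $U$ contains a design point,
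\begin{equation}\label{eq:cone}
\bar D(y)\le\gamma(3+|y|).
\end{equation}
We claim that on $G$, in iterations $T_j,\dots,2n$,
\begin{equation}\label{eq:near}
\text{if one endpoint has }|y|\le k\le21,\text{ then the retained endpoint has }|y'|\le4k+17.
\end{equation}
Suppose $y'\ne y$. By (R4) and (\ref{eq:cone}), $\bar D(y')\le\gamma(k+4)$, so $\Gamma\le25\gamma\le z/8$. By (R2) and (R3), $y'$ is within distance $1$ of $y$ or of its nearest design point $x$. In the second case $D(x)\le2\bar D(y')\le2\gamma(k+4)$, and (\ref{eq:flat}) gives $|x|\le4(k+4)$. This proves (\ref{eq:near}).

Suppose $T_j\le n$. At the end of iteration $T_j$, at most two points of $U$ are design points or the current point, by (R1). Hence $U$ contains an interval $U'$ of length $1/3$ at distance at least $1/6$ from the current point and from all design points. By the bounds on $q$, the following event has conditional probability at least $c$: the next proposal in $[-101,101]$ arrives within $n$ iterations and falls in $U'$.

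Suppose this event and $G$ occur. By (\ref{eq:near}) with $k=1$, the state after iteration $T_j$ is in $[-21,21]$. By (\ref{eq:near}) with $k=21$, the chain stays at this state until the proposal in $U'$ arrives. That proposal is evaluated. Otherwise, at the decision, $\Gamma\le24\gamma\le z/8$ while $\bar\sigma\ge12^{-1/2}-\tau'$, contradicting (R3). This evaluation satisfies (O1). It also satisfies (O2), because in the original units, for $|y-x|\ge\rho$,
\[
\lambda-W(y)\le\gamma\sqrt r\,(2+|y-x|/r)\le8\gamma|y-x|/\sqrt\rho,
\]
and we may assume $z_0\le1$ by increasing $\epsi_0$. Thus
\[
\mean O\ge c\sum_{j\le J}\prob(j\text{ flat},\,T_j\le n)-J\,\prob(G^c).
\]
On the event in (\ref{eq:goal}), every flat level $j\le J$ has $T_j\le n$. The lemma follows.
\end{proof}

\subsection{Each opportunity can trap the sampler}

\begin{lemma}\label{lem:few}
$\mean O=o(\log S)$.
\end{lemma}

\begin{proof}
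Fix $\kappa\in(0,1/10)$ with $(1-\eta)(1+\kappa)^2/(1-\kappa)^2<1-\eta/2$. By passing to subsequences, it suffices to treat two cases.
\begin{itemize}
\item[] \emph{Case 1}: $z$ is bounded. Let $\alpha=\ell$ be a sufficiently small constant.
\item[] \emph{Case 2}: $z\to\infty$. Let $\alpha=z^{-1.9}$ and $\ell=4(1-\kappa)^2/z^2$.
\end{itemize}
In both cases $\alpha$ is as small as we wish, $\ell\le\alpha$, and $\alpha^2/\ell$ is small.

Consider an opportunity. Translate and rescale so that $x=0$, $\lambda=0$ and $(x-\rho,x+\rho)$ becomes $Z=(-1,1)$. Then $\Theta$ has length $1/\rho$, and $-|y|\le W(y)\le0$ on $\Theta\setminus Z$. Condition on the history just before the evaluation, including its location, and on $W$ outside $Z$. These determine whether the evaluation is an opportunity. By (O1), the earlier observations do not involve $W$ on $Z$, so $W$ is a Brownian bridge there. We now impose three events in turn.

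\medskip\noindent\emph{Step 1: the path has a decoy and a spike.}
Define a continuous piecewise linear function $F$ on $[-1,1]$. It agrees with $W$ at $\pm1$ and is linear on $[-1,-1/2]$ and $[1/2,1]$. On $[-1/2,1/2]$ it vanishes, except for two isosceles triangles:
\begin{itemize}
\item the \emph{decoy}, with base $[-\alpha,\alpha]$ and height $1$;
\item the \emph{spike}, with base $[\alpha+\alpha^2,\alpha+\ell-\alpha^2]$ and height $1+\kappa$.
\end{itemize}
We require that $R=W-F$ satisfies $|R(y)-R(y')|\le|y-y'|^{1/3}/10$ on $[-1,1]$. A Brownian bridge from $0$ to $0$ satisfies this inequality with positive probability. By (G3), our event has conditional probability at least
\begin{equation}\label{eq:cost}
c\exp\Big(-\frac12\int_{-1}^1F'(y)^2\ud y\Big)\ge c\exp\Big(-\frac1\alpha-\frac{2(1+\kappa)^2}{\ell-2\alpha^2}\Big).
\end{equation}
On this event $0.9\le W(0)\le1.1$, and $W\le0.1$ outside the interiors of the two bases. Moreover, $R$ varies by at most $\alpha^{1/3}$ on $[-2\alpha,2\alpha]$. Hence $F(\theta^*)>1$, so $\theta^*$ lies in the base of the spike, at distance at least $\ell/4$ from its ends. From now on we condition on all of $W$.

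\medskip\noindent\emph{Step 2: the feet of the triangles are evaluated.}
We require that the next three proposals in $Z$, denoted $a_-,a,a'$, fall in
\[
[-\alpha-\alpha^2,-\alpha],\qquad[\alpha,\alpha+\alpha^2],\qquad[\alpha+\ell-\alpha^2,\alpha+\ell],
\]
respectively. This has conditional probability at least $c\alpha^6$. Deductions from (R3) and (R4), here and in Step 3, are made on $G$ and up to iteration $2n$.

Until $a'$ has been dealt with, all design points other than $0$ have $W\le0.1$. Every competing endpoint $y$ has $|y|\ge\alpha$, so
\[
I(y)\le W(0)-0.8\alpha\rho<W(0)-3\tau'.
\]
By (R4), the iteration containing the opportunity ends at $0$, and the chain stays there.

Both $a_-$ and $a$ are evaluated. If one of them were not, $I$ would have slope at most $2.1$ in absolute value between it and $0$. Then $\Gamma\le3\alpha$ and $\bar\sigma\ge\sqrt{\alpha/2}-\tau'$, contradicting (R3). In Case 2 the point $a'$ is evaluated too. Otherwise $I(a')\ge W(a)-3\ell$, so $\Gamma\le1+o(1)$, whereas $z\bar\sigma\ge\sqrt2(1-\kappa)-o(1)$ by (R2).

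\medskip\noindent\emph{Step 3: the chain stays near the top of the decoy.}
Let $Y=[a_-,a]$, and let $F_0$ be the linear interpolant of $F$ at $a_-,0,a$. On $Y$, the function $F-F_0$ has absolute slope at most $1$, except on two intervals of length at most $\alpha^2$, where it is at most $1/\alpha$. So $W-F_0$ is $1/3$-H\"older on $Y$ with an absolute constant. Interpolation at any later design reproduces $F_0$ on $Y$. It follows that
\begin{equation}\label{eq:tent}
\big|W(0)-I(y)-|y|/\alpha\big|\le C\alpha^{1/3}\qquad\text{for }y\in Y.
\end{equation}
Call a new design point in $Y$ an \emph{insertion of radius $d$} if its distance from the earlier design points is $d$. Then $d\le2\alpha$, and by the H\"older bound the insertion changes $I$ by at most $Cd^{1/3}$. Other evaluations do not change $I$ on $Y$.

Put $\beta=\alpha^{1/12}$. Call an iteration a \emph{visit} if its proposal is in $Y$, and a \emph{reset} if its proposal is in $[-\alpha\beta/8,\alpha\beta/8]$. Each visit is a reset with conditional probability at least $c\beta$. We require that, after Step 2,
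\begin{itemize}
\item[(i)] up to iteration $2n$, fewer than $S^{1/6}$ visits ever occur in a row without a reset;
\item[(ii)] each insertion of radius $d$ is followed by at most $d^{-1/6}$ further insertions before the next reset begins.
\end{itemize}
Condition (i) fails with probability at most $2n\exp(-c\beta S^{1/6})=o(1)$. By (R1), $k$ further insertions need at least $k-1$ further visits. A given insertion therefore violates (ii) with conditional probability at most
\[
C\exp(-c\beta d^{-1/6})\le C\exp(-cd^{-1/12}).
\]
At most $C/d$ insertions have radius in $(d/2,d]$. Summing over dyadic $d\le4\alpha$ shows that (i) and (ii) hold together with conditional probability at least $1/2$. These probability bounds do not use $G$.

Call $W(0)-I(\theta)$ the \emph{deficit} of the current point. We show by induction that, at the end of each iteration, the chain is in $Y$, its deficit is at most $\beta$, and the open base of the spike contains no design point. This holds at the end of Step 2.

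Suppose it holds before some iteration. By (\ref{eq:tent}), $|\theta|\le2\alpha\beta$, so $b(\theta)\le\sqrt{2\alpha\beta}$, and the deficit of $\theta$ is at most $2\beta$ throughout the iteration. Consider a proposal in the open base of the spike. In Case 1,
\[
\Gamma\ge1/2,\qquad z\bar\sigma\le z\big(\sqrt{2\alpha\beta}+\sqrt\alpha+\tau'\big)<1/4.
\]
In Case 2 the proposal lies between the design points $a$ and $a'$, and $z^2\alpha\beta\to0$. Therefore
\[
\Gamma\ge1-o(1),\qquad z\bar\sigma\le z\big(\sqrt{2\alpha\beta}+\sqrt\ell/2+\tau'\big)=1-\kappa+o(1).
\]
In both cases (R3) forbids an evaluation. So the spike remains unevaluated, $I\le0.1$ outside $Y$, and by (R4) the chain remains in $Y$.

It remains to bound the deficit. After a reset it is at most $\beta/8+C\alpha^{1/3}+3\tau'\le\beta/2$, by (R4) and (\ref{eq:tent}). Until the next reset, it grows by at most $3\tau'$ per visit and $Cd^{1/3}$ per insertion. By (ii), an insertion followed by $k$ others in this period has $d^{1/3}\le k^{-2}$. The total growth is thus at most
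\[
3\tau'S^{1/6}+C\alpha^{1/3}+C\sum_{k\ge1}\min(\alpha^{1/3},k^{-2})\le CS^{-1/30}+C\alpha^{1/6}\le\beta/2.
\]
The same bound applies before the first reset, when the deficit starts from zero. This completes the induction.

\medskip\noindent\emph{Step 4: counting traps.}
Call the opportunity a \emph{trap} if all three events occur. By (\ref{eq:cost}), its conditional probability is at least a constant in Case 1. In Case 2 it is at least
\[
\exp\Big(-(1+o(1))\frac{(1+\kappa)^2}{(1-\kappa)^2}\,\frac{z^2}2\Big).
\]
By (\ref{eq:z}), it is at least $(\log S)^{-1+\eta/2}$ in both cases.

Return to the original units. On $G$, a trap at $x$ implies
\[
|\theta^*-x|<\rho,\qquad\ell\rho/4\le\dist(\theta^*,\des_{2n})\le\rho.
\]
This is also true if iteration $2n$ comes before the end of Step 2. By (O1), the first inequality allows at most one trap at each level. The second allows at most $C\log(1/\ell)$ levels. Hence
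\[
(\log S)^{-1+\eta/2}\,\mean O\le C\log(1/\ell)+CS^{1/10}\prob(G^c).
\]
Since $1/\ell\le C\log\log S$, the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Lemmas~\ref{lem:many} and~\ref{lem:few} give (\ref{eq:goal}). Put $r=2^{-J}$ and $v=S^{-1/2}$. If $\tilde\theta\in B_S$ and $\dist(\theta^*,\des_n)\ge r$, then $\tilde\theta\in\Theta$ and $\dist(\tilde\theta,\des_n)\ge3r/4$. Condition on a history and a point $\tilde\theta$ with these two properties. On $[\tilde\theta-r/2,\tilde\theta+r/2]$, the path $W$ is then a Brownian bridge given its end values.

For integers $k$ with $0\le3kv\le r/8$, let $y_k=\tilde\theta+3kv$. Let $A_k$ be the event that the maximum of $W$ on $[y_k-r/4,y_k+r/4]$ is attained within distance $v$ of $y_k$. A bridge has stationary increments, so these events have equal probabilities. If two of them occur, $W$ has equal maxima on two disjoint closed intervals, which has probability zero. So $A_0$ has conditional probability at most $24v/r$, and
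\[
\prob(\tilde\theta\in B_S)\le P_S+24v/r\to0.
\]

Finally, a three-dimensional Bessel process almost surely exceeds $s^{0.6}$ for all small times $s$ \citep{DE1951}. Thus $W(\theta^*)-W(y)\ge c|y-\theta^*|^{0.6}$ on $\Theta$, with a random $c>0$. Also $W$ is $0.4$-H\"older, with a random constant $C$. Consequently
\[
g\le W(\theta^*)-cS^{-0.3}+CS^{-0.4}\quad\text{outside }B_S,
\]
while $g\ge W(\theta^*)-CS^{-0.4}$ within distance $1/S$ of $\theta^*$. This gives $\pi_f(B_S^c)\le S\exp(-cS^{0.7}+CS^{0.6})\to0$ almost surely.

The run depends on $W$ only through $f$. Taking $\tilde\theta$ to be a uniformly chosen state of a run of length $n'\le n$, we obtain $\err_S(n')\ge\mean\pi_f(B_S)-\prob(\tilde\theta\in B_S)\to1$. \qed

\section{Proof of the upper bounds of Section~\ref{sec:upper}}\label{app:upper}

Here $1/S\le\epsi\to0$, and we put $\zeta=\Phi^{-1}(1-2\epsi)\to\infty$. Let $\hat\theta$ be a maximiser of $m$, and define
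\[
d(y)=m(\hat\theta)-m(y),\qquad\omega(y)=d(y)+2,\qquad X(y)=f(y)-f(\hat\theta)+d(y).
\]
Given $\hist$, the process $X$ is centred Gaussian with standard deviation $\sigma(\hat\theta,y)$ at $y$, and $\pi_f\propto e^X\pi_m$. We use the elementary bound
\begin{equation}\label{eq:tv}
\TV(\pi_h,\pi_{h+k})\le\int|e^k-1|\ud\pi_h.
\end{equation}

\subsection{What the absence of evaluations certifies}

Let $\varrho=S^{-C_0}$. Call the GP posterior \emph{regular} if $|m(x)-m(y)|\le S^{-2}$ and $\sigma(x,y)\le S^{-2}$ whenever $|x-y|\le\varrho$. By (\ref{eq:jensen}) and Dudley's bound, we can fix $C_0$ so that at each given iteration this holds with probability $1-o(1)$, uniformly in the iteration. Regularity implies $\int_\Theta e^{-d}\ge S^{-C_1}$ for a constant $C_1$.

Fix a constant $\Lambda>0$. Call the GP posterior \emph{settled} if it is regular and
\begin{align}
\sigma(\hat\theta,y)&\le\omega(y)/\zeta&&\text{for all }y,\label{eq:s1}\\
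\sigma(\hat\theta,y)&\le C_2\,\epsi\,\omega(y)&&\text{whenever }d(y)\le\Lambda\log S,\label{eq:s2}
\end{align}
where $C_2$ is a sufficiently large absolute constant.

\begin{lemma}\label{lem:witness}
If the GP posterior is regular but not settled, there are $x,y\in\Theta$ with $d(x)\le\Lambda\log S$ such that $E>\epsi$ for all $\theta,\theta'\in\Theta$ with $|\theta-x|\le\varrho$ and $|\theta'-y|\le\varrho$.
\end{lemma}

\begin{proof}
Suppose instead that each such pair $(x,y)$ has a nearby pair $(\theta,\theta')$ with $E\le\epsi$. The values of $\mu$ and $\sigma$ for the two pairs differ by at most $2S^{-2}$.

Restricting (\ref{eq:E}) to $u\ge1/e$ gives $E\ge\frac12\Phi(-(|\mu|+1)/\sigma)$. Hence $\sigma\le(|\mu|+1)/\zeta$ for the nearby pair. Taking $x=\hat\theta$ proves (\ref{eq:s1}), since $\zeta\le C\sqrt{\log S}$.

Next let $d(x)\le d(y)\le d(x)+1$, so that $-2\le\mu\le2S^{-2}$ for the nearby pair. If $\sigma\ge2S^{-2}$, restrict $\log u$ to the interval of length $\min(\sigma,1)$ just below $\min(\mu,0)$. This gives $E\ge e^{-3}\Phi(-2)\min(\sigma,1)$. In either case $\sigma(x,y)\le C\epsi$. Since $d$ takes all intermediate values, any $y$ with $d(y)\le\Lambda\log S$ is joined to $\hat\theta$ by at most $d(y)+1$ such steps. The triangle inequality for $\sigma$ proves (\ref{eq:s2}).
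\end{proof}

\begin{lemma}\label{lem:reduce}
There is a constant $A$ such that, uniformly over $n\ge S^A$,
\[
\err_S(n)\le o(1)+\sup_{i\ge0}\,\mean\big[\TV(\pi_m,\pi_f)\,\mathbf 1_{\textnormal{settled}}\big],
\]
where the GP posterior inside the expectation is the one after iteration $i$.
\end{lemma}

\begin{proof}
Divide the run into blocks of length $\lceil S^{C_3}\rceil$. At the start of a block, consider the exact MH chain for $\pi_m$ with $m$ frozen. It can be coupled with GP-MH until the first evaluation in the block, and it is independent of $f$ given $\hist$. If the GP posterior is regular, the density of $\pi_m$ is at most $S^{C_1}$. The transition kernel of the frozen chain then dominates $q_-S^{-C_1}\pi_m$.

For large $C_3$ this has two consequences. First, the frozen chain is within $o(1)$ of $\pi_m$ in total variation for all but a fraction $o(1)$ of the block. Second, suppose the GP posterior is regular but not settled. In any two consecutive steps, the frozen chain has probability at least $S^{-C}$ of moving near the point $x$ of Lemma~\ref{lem:witness} and then proposing near $y$. So the block contains an evaluation with conditional probability at least $1/2$.

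By Lemma~\ref{lem:count}, the expected fraction of blocks containing an evaluation is $o(1)$ if $A$ is large. Hence the expected fraction of blocks that start unsettled is $o(1)$ too. The claim follows from the coupling and the convexity of total variation.
\end{proof}

The same minorisation, with $f$ in place of $m$, shows that the exact sampler has vanishing error after polynomially many iterations.

It remains to show that $\TV(\pi_m,\pi_f)\mathbf 1_{\textnormal{settled}}\to0$ in probability. All estimates below are uniform in $i$.

\subsection{Rough priors}

For a cube $Q\subset\Theta$, let $A_Q$ denote affine interpolation at one vertex of $Q$ and its $p$ neighbours. Let $N_j$ be the number of dyadic cubes of side $2^{-j}$ that meet $\{g\ge\max g-2^{-j\nu}\}$.

\begin{lemma}\label{lem:geom}
If $g$ is rough, then (i) $\mean\sup_Q|g-A_Qg|\le Cr^\nu$ for each cube $Q$ of side $r$, and (ii) $\mean N_j\le C$ for all $j\ge0$.
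\end{lemma}

\begin{proof}
(i) For $W$ this is scaling. A Mat\'ern process has spectral density at most $C|\xi|^{-2\nu-p}$. Rescale $Q$ to the unit cube and divide $g$ by $r^\nu$, which preserves this bound. Split the process at frequency $|\xi|=1$. The high-frequency part has bounded variance, and its increments have variance at most $C|x-y|^{\min(\nu,1)}$. The second and third derivatives of the low-frequency part have bounded variance because $\nu<2$. Dudley's bound and Taylor's theorem give (i).

(ii) Let $Q$ be dyadic with side $r=2^{-j}$, and put $P_Q(x)=\prob(\max_Qg\ge\max g-xr^\nu)$. Rescaling a fixed smooth bump gives a function $0\le h\le r^\nu$ that equals $r^\nu$ on $Q$ and vanishes outside the concentric cube $3Q$. Its Sobolev norm of order $\nu+p/2$, and hence its RKHS norm, is bounded. By (G2), we may write $g=g'+c_0\xi h$ with a constant $c_0\le1$.

We split the event defining $P_Q(1)$ according to $\xi$. On the part where $\xi\le K_0$, increase $\xi$ by $2/c_0$. This puts all maximisers in $3Q$ and decreases the density of $\xi$ by at most a factor $C(K_0)$. On the part where $K<\xi\le K+1$, for an integer $K\ge K_0\ge1$, replace $\xi$ by any value in $[0,1]$. This lowers $g$ by at most $(K+1)r^\nu$. Therefore
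\[
P_Q(1)\le C(K_0)\,\prob(\text{all maximisers lie in }3Q)+C\sum_{K\ge K_0}\Phi(-K)\,P_Q(K+2).
\]
Sum over $Q$. The first probabilities sum to at most $4^p$. Let $M=\max_{k\le j}\mean N_k<\infty$. Passing to the smallest dyadic ancestors of side at least $(K+2)^{1/\nu}r$, or to $\Theta$ if there are none, gives $\sum_QP_Q(K+2)\le CK^{p/\nu}M$. For large $K_0$ we obtain $\mean N_j\le C+M/2$. The same holds for smaller indices, so $M\le2C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(a)]
Choose $a\in(0,1)$ with $a^2(1+\eta)>1+\eta/2$, and set $\Lambda=(C_1+1)/(1-a)$. We first show that
\begin{equation}\label{eq:rel}
\prob\big(\text{settled, and }|X(y)|>a\,\omega(y)\text{ for some }y\big)\to0.
\end{equation}
Put $v_j=S2^{-j\nu}/3$, and let $J=O(\log S)$ be the last index with $v_J\ge2$. Write $w_j=\max(\omega,v_{j+1})$. Call a dyadic cube of side $2^{-j}$ \emph{bad} if $|X|>aw_j$ somewhere in it.

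Condition on a settled history, and divide such a cube into $\lceil\zeta^{3/\nu}\rceil^p$ equal cubes $Q$. By (\ref{eq:jensen}) and Lemma~\ref{lem:geom}(i), $\sup_Q|X-A_QX|$ has mean at most $Cv_{j+1}\zeta^{-3}$. By (G1), it exceeds $v_{j+1}/\zeta$ with probability at most $2e^{-c\zeta^4}$. By (\ref{eq:s1}), $A_QX(y)$ has standard deviation at most $w_j(y)(\zeta^{-1}+C\zeta^{-3})$. A centred Gaussian affine function is everywhere bounded by its standard deviation times the norm of one standard Gaussian vector in $\mathbb R^{p+1}$. The conditional probability that a cube is bad is therefore at most
\[
\exp\big(-(a^2/2-o(1))\zeta^2\big)=o(1/B),\qquad B=(\log S)^{1+\eta/2}.
\]

A union bound now needs the number of relevant cubes, which depends on $m$. We control it from coarse scales to fine ones. Let $U_0=\Theta$ and $U_j=\{\omega\le v_j\}$ for $j\ge1$. Let $M_j$ be the number of dyadic cubes of side $2^{-j}$ that meet $U_j$. Let $k\le J$ be the first index with $M_0+\dots+M_k>B$, or $k=J$ if there is none. These quantities are determined by the history. Since $M_j\le2^pM_{j-1}$, we have $M_0+\dots+M_k\le CB$. So with conditional probability $1-o(1)$, none of the cubes counted in this sum is bad.

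On this event $|X|\le aw_k$ on all of $\Theta$. To see this at a point $y$, use the largest $j\le k$ with $y\in U_j$; if $j<k$, then $w_j(y)=\omega(y)$. As $f-f(\hat\theta)=X-\omega+2$, it follows that
\[
\max f-f(\hat\theta)\le v_{k+1}+2,\qquad f-f(\hat\theta)\ge2-2v_j\ \text{ on }U_j\quad(1\le j\le k).
\]
Thus $f\ge\max f-3v_j$ on $U_j$, and so $M_j\le N_j$ for $j\le k$. By Lemma~\ref{lem:geom}(ii), $N_0+\dots+N_J\le B$ with probability $1-o(1)$. When this holds too, we must have $k=J$. Since $w_J=\omega$, this proves (\ref{eq:rel}).

We now bound $\int|e^X-1|\ud\pi_m$. If $|X|\le a\omega$, the region $\{d>\Lambda\log S\}$ contributes at most $e^2S^{C_1-(1-a)\Lambda}=e^2/S$. On the remaining region, (\ref{eq:s2}) shows that $X$ has standard deviation at most $C\epsi\log S\to0$. Its contribution therefore has conditional mean $o(1)$. Apply (\ref{eq:tv}) and Lemma~\ref{lem:reduce}.
\end{proof}

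\subsection{Smooth priors}

\begin{lemma}\label{lem:quad}
Let $g$ be smooth and $D=\max g-g$. Almost surely, $g$ has a unique maximiser $\theta^*$, and there are random constants $c,C>0$ such that $D(y)\ge c|y-\theta^*|^2$ on $\Theta$ and $\int e^{SD/2}\ud\pi_{Sg}\le C$ for all $S>0$.
\end{lemma}

\begin{proof}
By (G2), write $g(y)=g'(y)+\xi\cdot y$, where $\xi$ is a non-degenerate Gaussian vector independent of $g'$. The function $\Psi(x)=\max_y(g'(y)+x\cdot y)$ is convex and Lipschitz. By Alexandrov's theorem \citep{Evans1992}, it has a second-order expansion at almost every point, and hence almost surely at $\xi$. Every maximiser of $g$ is a subgradient at $\xi$, so $\theta^*$ is unique and
\[
g(y)+v\cdot y\le\Psi(\xi+v)\le g(\theta^*)+v\cdot\theta^*+C|v|^2\qquad\text{for all }v.
\]
Taking $v=(y-\theta^*)/(2C)$ gives the quadratic bound.

For $\theta^*+v\in\Theta$, put $L(v)=-\nabla g(\theta^*)\cdot v\ge0$. By Taylor's theorem and the quadratic bound, $D(\theta^*+v)$ is comparable to $L(v)+|v|^2$. So there is $t\in(0,1)$ with $D(\theta^*+tv)\le D(\theta^*+v)/2$ for all such $v$. A change of variables gives $\int_\Theta e^{-SD}\ge t^p\int_\Theta e^{-SD/2}$.
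\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(b)]
Take $\Lambda=1$, condition on a settled history, and put
\[
K=\sup_y\frac{|X(y)|}{\omega(y)+S|y-\hat\theta|^2}.
\]
We show that $\mean(K\,|\,\hist)\to0$ uniformly. Fix $r>0$.

For $|y-\hat\theta|\le r$, let $T$ be the second-order Taylor polynomial of $X$ at $\hat\theta$. Then $|X(y)-T(y)|\le\Omega|y-\hat\theta|^2$, where $\Omega$ is the modulus of continuity of the Hessian of $f-m$ at distance $r$. By (\ref{eq:jensen}), (G1) and dominated convergence, $\mean(\Omega\,|\,\hist)\le S\vartheta(r)$, with $\vartheta(r)\to0$ as $r\to0$. By (\ref{eq:s1}), $T(y)$ has standard deviation at most $\omega(y)/\zeta+C\vartheta(r)S|y-\hat\theta|^2$. Since $T$ is Gaussian in a space of fixed dimension, this part of the supremum has mean at most $C(\zeta^{-1}+\vartheta(r))$.

For $|y-\hat\theta|>r$, divide $\Theta$ into $M(r)$ equal cubes, so small that the largest oscillation of $g$ on a cube has mean at most $r^3$. Compare $X(y)$ with its value at a minimiser of $\omega$ in the same cube. By (\ref{eq:jensen}) and (\ref{eq:s1}), this part of the supremum has mean at most $M(r)/\zeta+r$. Letting $S\to\infty$ and then $r\to0$ proves the claim.

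From here on the constants may depend on $g$, as in Lemma~\ref{lem:quad}. Suppose $K$ is small in terms of them. Then
\[
cS|\hat\theta-\theta^*|^2\le SD(\hat\theta)=X(\theta^*)-d(\theta^*)\le K\big(2+S|\hat\theta-\theta^*|^2\big),
\]
so $S|\hat\theta-\theta^*|^2\le1$. It follows that $S|y-\hat\theta|^2\le C(1+SD(y))$. Also $d\le|X|+SD$. Substituting both bounds into the definition of $K$ gives $|X|\le CK(1+SD)$. By (\ref{eq:tv}) and Lemma~\ref{lem:quad},
\[
\TV(\pi_f,\pi_m)\le\int|e^{-X}-1|\ud\pi_f\le CK\int e^{SD/2}\ud\pi_f\le CK.
\]
The laws of the random constants do not depend on $S$, so $\TV(\pi_f,\pi_m)\mathbf 1_{\textnormal{settled}}\to0$ in probability. Lemma~\ref{lem:reduce} completes the proof.
\end{proof}

\end{document}
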